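# Representations of Non-Negative Polynomials: Degree Bounds Without Hessian Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a finitely generated quadratic module over a real closed field, and let $K$ be the set it defines. Marshall proved that $f\in M+(f^2)$, with degree bounds, if $M$ is a preordering and $f$ satisfies boundary hessian conditions at its zeros in $K$. We replace these by a condition on the Taylor expansions of one fixed order. For arbitrary zero sets, this condition is necessary and sufficient for $f\in M+(f^2)$ to hold on an étale cover of bounded size. If $M$ is a preordering and there are finitely many zeros, no cover is needed. For preorderings, and for $f\ge0$ on $K$ with finitely many degenerate zeros, we also bound the degree of a denominator with the smallest possible zero set in $K$. The bounds are not explicit, but they depend only on the degrees and the numbers of variables and constraints.

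Let $R$ be a real closed field, $V\subseteq R^n$ an algebraic set and $A=R[V]=R[\underline x]/\mathcal I(V)$. Given $f,g_1,\dots,g_s\in A$, put
$$K=\{p\in V\mid g_i(p)\ge0,\ i=1,\dots,s\},\qquad X=\{p\in K\mid f(p)=0\}.$$
Let $M$ be the quadratic module or the preordering generated by the $g_i$. For $p\in V$, write $\mathfrak m_p$ for its maximal ideal and $\widehat M_p$ for the quadratic module generated by $M$ in the completion of $A$ at $p$.

Marshall [10, Theorem 1.4, Corollary 1.6] showed that if $V$ is irreducible, $M$ is the preordering, and $f$ satisfies the boundary hessian conditions (BHC) at each point of $X$, then $f\in M+(f^2)$. The degree of the presentation is bounded independently of $R$ and of all coefficients, and $K$ need not be bounded. BHC forces the zeros to be finite in number, non-degenerate, and non-singular on $V$.

Nie [12] derived BHC from the classical optimality conditions. Kriel and Schweighofer [9] and Huang [8] bound the degree of a presentation $f\in M$ in the archimedean case. Their bounds require isolated non-degenerate zeros and depend on numerical parameters, as they must [15]. For finite $X$, Scheiderer's local-global principle [14] reduces the existence of a presentation to the conditions $f\in\widehat M_p$. Burgdorf, Scheiderer and Schweighofer [5] treat certain non-degenerate zero sets of positive dimension in the archimedean case. Benoist [3] shows that, for infinite $X$, the conditions $f\in\widehat M_p$ need not give a presentation even in the local rings of $A$.

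We prove that there is an order $N$, depending only on $n$, $s$ and the degrees, such that $f\in M+\mathfrak m_p^N$ implies $f\in\widehat M_p$. Our main result, Theorem 2.1, says that this holds at all $p\in X$ if and only if $f\in M+(f^2)$ on an étale cover of bounded size. Nothing is assumed about $V$, $K$ or $X$. For a preordering and finite $X$ the cover can be omitted, so Marshall's degree bound then holds whenever a presentation exists. Section 3 applies this to the gradient ideal. Section 4 replaces the cover by a denominator of bounded degree for a large class of infinite zero sets. Section 5 shows that the cover cannot be avoided in general.

We say the data have *degree $\le\delta$* if $f$, the $g_i$ and some set of generators of $\mathcal I(V)$ do. It is equivalent, up to changing $\delta$, to bound the degrees of equations for $V$, because real radicals are generated in bounded degree [11]. Our bounds depend on $s$, which is also held fixed in the proof of [10, Corollary 1.6].

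## 1 Local Presentations

Strong approximation theorems, such as those of [2], concern equations in a fixed number of unknowns. They do not apply directly here, since sums of squares in $R[[\underline x]]$ have unbounded length for $n\ge3$ [6]. The next result removes this obstacle. The ideals in its proof are suggested by the order units of [5] and by facial reduction in semidefinite programming.

**Theorem 1.1** *Let $Q$ be a finitely generated quadratic module in $C=R[[\underline x]]$, and let $\mathfrak m$ be the maximal ideal of $C$. If $f\in Q+\mathfrak m^k$ for every $k$, then $f\in Q$.*

**Proof** Let $g_0=1,g_1,\dots,g_s$ generate $Q$. Define
$$W_{i,k}=\{a\in C\mid cf-a^2g_i\in Q+\mathfrak m^k\text{ for some }c\in R,\ c>0\}.$$
This set contains $0$. It is closed under addition because $2a^2+2b^2-(a+b)^2$ is a square. It is closed under multiplication by any $b\in C$ because $c'-b^2$ is a square when $c'>b(0)^2$. So the $W_{i,k}$ are ideals, and they decrease with $k$.

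Put $W_i=\bigcap_kW_{i,k}$, let $v_i=(v_{ij})_j$ be a column of generators of $W_i$, and put $\mathfrak a=\sum_ig_iW_i^2$.

Fix $e\ge1$. Chevalley's lemma says that, in a complete noetherian local ring, a decreasing sequence of ideals with intersection zero eventually lies in any given power of the maximal ideal. Applied to $C/W_i$, it gives $k\ge e$ with $W_{i,k}\subseteq W_i+\mathfrak m^e$ for all $i$. Adding the relations which express $v_{ij}\in W_{i,k}$, we obtain $c>0$ and $a_{il}\in C$ with
$$cf\equiv\sum_ig_i\Big(\sum_jv_{ij}^2+\sum_la_{il}^2\Big)\pmod{\mathfrak m^k}.$$
This congruence itself shows that $a_{il}\in W_{i,k}$. Hence $a_{il}\equiv b_{il}^Tv_i \pmod{\mathfrak m^e}$ for some columns $b_{il}$, and
$$cf\equiv\sum_ig_i\,v_i^T\Big(I+\sum_lb_{il}b_{il}^T\Big)v_i\pmod{\mathfrak m^e}.\tag{1.1}$$
Thus $f\in\mathfrak a+\mathfrak m^e$ for every $e$, so $f\in\mathfrak a$ by Krull's intersection theorem.

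By the Artin–Rees lemma we may choose $e$ so that $\mathfrak a\cap\mathfrak m^e\subseteq\mathfrak m\mathfrak a$. The two sides of (1.1) then differ by $\sum_ig_iv_i^TE_iv_i$, where the $E_i$ are symmetric with entries in $\mathfrak m$. Therefore $cf=\sum_ig_iv_i^TF_iv_i$, with $F_i$ symmetric and $F_i(0)$ positive definite. Power series with positive constant term have square roots, so Cholesky's algorithm gives $F_i=L_iL_i^T$ over $C$. Hence $f\in Q$. ■

An *étale system* is a list $P_1,\dots,P_r\in R[\underline x,y_1,\dots,y_r]$ together with an identity
$$u\det(\partial P_i/\partial y_j)=1+\sum_ju_jP_j.$$
Every étale $R[\underline x]$-algebra has the form $R[\underline x,\underline y]/(P)$ for such a system [16, Tag 00U9]. The system *covers* $L\subseteq R^n$ if $P(p,\underline y)=0$ has a solution in $R^r$ for each $p\in L$. Near each such $p$, the $y_j$ are then Nash functions of $\underline x$.

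For a quadratic module $Q$ of $A$, we say $f\in Q$ *on an étale cover of $L$* if $f$ lies in the quadratic module generated by $Q$ in $A[\underline y]/(P)$, for some system covering $L$.

A presentation has *degree $\le\ell$* if all polynomials in it, including those being squared, have degree $\le\ell$. A presentation on an étale cover has *size $\le\ell$* if, in addition, $r$ and the degrees of $P_j,u,u_j$ are $\le\ell$.

Diagonalizing a Gram matrix bounds the number of squares in terms of their degree. So, for data of degree $\le\delta$, the existence of a presentation of degree or size $\le\ell$ is a first order condition on the coefficients. The condition $f\in Q+\mathfrak m_p^k$ is also first order, in the coefficients and $p$, since each polynomial may be replaced by its Taylor polynomial of degree $<k$.

**Proposition 1.2** *Let $Q$ be a finitely generated quadratic module of $A$ and let $L\subseteq V$ be semialgebraic. If $f\in Q+\mathfrak m_p^k$ for all $p\in L$ and all $k$, then $f\in Q$ on an étale cover of $L$.*

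**Proof** Adjoining to $Q$ the generators of $\mathcal I(V)$ and their negatives, we may assume $A=R[\underline x]$.

Let $\alpha$ belong to the constructible subset $\tilde L$ of the real spectrum of $A$ associated to $L$ [4, §7.2]. It is given by a point $p\in L(R')$, where $R'$ is real closed and algebraic over $R(p_1,\dots,p_n)$. By the transfer principle, applied for each $k$, the hypothesis holds at $p$ over $R'$. By Theorem 1.1, $f$ has a presentation in $R'[[\underline x-p]]$.

Renumber so that $p_1,\dots,p_m$ is a transcendence basis of $R'$ over $R$. Regard $D=R'[x_{m+1},\dots,x_n]$ as an $A$-algebra via $x_j\mapsto p_j$ for $j\le m$. Making this substitution in the presentation gives a presentation of $f$ in the completion of $D$ at $(p_{m+1},\dots,p_n)$.

This is a solution of one polynomial equation in finitely many unknowns. By Artin's approximation theorem [1, Theorem 1.10], the equation has a solution in the henselization. So it has one in an étale $D$-algebra $D'$ with an $R'$-point over $(p_{m+1},\dots,p_n)$.

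The field $R'$ is separable algebraic over $R(p_1,\dots,p_m)$, so it is a filtered union of étale $R[p_1,\dots,p_m]$-algebras. Hence $D$, and therefore $D'$, is a filtered colimit of étale $A$-algebras. The presentation thus holds in an étale $A$-algebra $B_\alpha$ which has a homomorphism to $R'$ extending $\underline x\mapsto p$.

Let $U_\alpha\subseteq R^n$ be the image of the $R$-points of $B_\alpha$. It is semialgebraic, and $\alpha\in\tilde U_\alpha$. Since $\tilde L$ is compact in the constructible topology, finitely many $U_\alpha$ cover $L$. The product of the corresponding $B_\alpha$ is the required étale algebra. ■

All our bounds come from the following standard principle, a form of the ultraproduct argument of [2, 10].

**Lemma 1.3** *Let $H,C_k,E_\ell$ be first order conditions on a tuple, with $C_{k+1}\Rightarrow C_k$ and $E_\ell\Rightarrow E_{\ell+1}$. Suppose that, in every real closed field, each tuple satisfying $H$ and all $C_k$ satisfies some $E_\ell$. Then there are $N,\ell$ such that $H\wedge C_N\Rightarrow E_\ell$ in every real closed field. If the formulas are given effectively, $N$ and $\ell$ can be computed.*

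**Proof** The theory of real closed fields, together with $H$, all $C_k$ and all $\neg E_\ell$, has no model. By the compactness theorem, some finite part of it has none. The theory of real closed fields is decidable, so a suitable pair $(N,\ell)$ can be found by trial. ■

**Corollary 1.4** *Given $n,s,\delta$, one can compute $N$ such that, for every $R$, all data of degree $\le\delta$ and every $p\in V$,*
$$f\in M+\mathfrak m_p^N\iff f\in\widehat M_p.$$
*In particular, $f\in\widehat M_p$ is a semialgebraic condition on $p$ and the coefficients, and it is decidable when these are real algebraic.*

**Proof** Let $C_k$ be $f\in M+\mathfrak m_p^k$. Let $E_\ell$ say that $f\in M$ on an étale cover of $\{p\}$, with size $\le\ell$. Apply Proposition 1.2 and Lemma 1.3. By the formal implicit function theorem, $E_\ell$ implies $f\in\widehat M_p$. This in turn implies every $C_k$. ■

For example, take $R=\mathbb R$, $V=\mathbb R^n$ and $s=0$. If a polynomial of degree $\le\delta$ is a sum of squares of $C^N$ functions near $p$, then it is a sum of squares of Nash functions near $p$. The zero at $p$ need not be isolated.

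**Example 1.5** The order $N$ in Corollary 1.4 is at least exponential in $n$. For $n,e\ge2$, put $u_i=x_{i+1}-x_i^e$, $k=e^{n-1}$ and $f=\sum_{i<n}u_i^2-x_n^4$. We can write $x_n=x_1^k+\sum c_iu_i$. So $f$ is congruent modulo $\mathfrak m_0^k$ to $\sum u_i^2-(\sum c_iu_i)^4$, which is a sum of squares in $R[[\underline x]]$. But $f$ itself is not, since it restricts to $-x_1^{4k}$ on the curve $u_1=\dots=u_{n-1}=0$.

## 2 A Criterion for $f\in M+(f^2)$

**Theorem 2.1** *Given $n,s,\delta$, one can compute $N$ and $\ell$ such that, for every real closed field $R$ and all data of degree $\le\delta$, the following are equivalent:*

(i) *$f\in M+\mathfrak m_p^N$ for each $p\in X$.*

(ii) *$f\in\widehat M_p$ for each $p\in X$.*

(iii) *$f\in M+(f^2)$ on an étale cover of $V$.*

(iv) *$f\in M+(f^2)$ on an étale cover of $V$, with size $\le\ell$.*

*If $M$ is the preordering and $X$ is finite, they are also equivalent to:*

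(v) *$f\in M+(f^2)$.*

(vi) *$f\in M+(f^2)$, with a presentation of degree $\le\ell$.*

**Proof** For any $N$ and $\ell$, we clearly have (iv) ⇒ (iii), (vi) ⇒ (v) ⇒ (iii) and (ii) ⇒ (i).

Assume (iii) and let $p\in X$. Solving the étale system by power series at $p$ gives $f(1-hf)\in\widehat M_p$ for some $h$ in the completion. Since $f(p)=0$, the factor $1-hf$ is the square of a unit. This proves (ii).

Let $C_k$ be the condition that $f\in M+\mathfrak m_p^k$ for all $p\in X$. By Lemma 1.3, it remains to show, over every real closed field, that the $C_k$ together imply (iii), and that they imply (v) under the extra hypotheses. Finiteness of $X$ is first order, since it means that each point of $X$ is isolated. So assume all $C_k$, and put $Q=M+(f^2)$.

If $f(p)\ne0$, then $(f^2)+\mathfrak m_p^k=A$. If $g_i(p)<0$, then $-g_i$ is the square of a unit modulo $\mathfrak m_p^k$, so $-1\in M+\mathfrak m_p^k$ and $M+\mathfrak m_p^k=A$. Thus $f\in Q+\mathfrak m_p^k$ for every $p\in V$ and every $k$. Proposition 1.2 gives (iii).

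Now let $M$ be the preordering and $X$ finite. By the Positivstellensatz [4, §4.4], each $a$ vanishing on $X$ satisfies $-a^{2m}\in Q$ for some $m$. So the ideal $Q\cap-Q$ contains $\bigcap_{p\in X}\mathfrak m_p^k$ for some $k$. Choose $\mu_p\in M$ with $f\equiv\mu_p\pmod{\mathfrak m_p^k}$. Choose $e_p\in A$ congruent to $1$ modulo $\mathfrak m_p^k$ and to $0$ modulo $\mathfrak m_{p'}^k$ for the other $p'\in X$. Then $f-\sum_pe_p^2\mu_p\in Q\cap-Q$, which proves (v). ■

*Note.* 1. BHC at each zero implies that $X$ is finite and that (i) holds; see the proof of [10, Theorem 1.4]. So Theorem 2.1 contains that theorem and its degree bound.

2. For finite $X$, the equivalence of (ii) and (v), and the argument in the last paragraph, go back to Scheiderer [14]; see also [10]. What is added in that case is the fixed order $N$ and the degree bound without BHC.

3. Conditions (i)–(iv) are equivalent for quadratic modules too. For these, (v) can fail even under BHC [10, Example 1.5].

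## 3 Application to Global Optimization

Let $I$ be the ideal generated by the partial derivatives of $f\in R[\underline x]$. The next result replaces the positive definite hessians of [10, Theorem 2.1, Corollary 2.4] by a necessary and sufficient condition.

**Corollary 3.1** *Given $n,\delta$, there are $N,\ell$ with the following property, for every real closed $R$. Suppose $f\in R[\underline x]$ has degree $\le\delta$, attains a minimum $f_*$ on $R^n$, and has finitely many minimum points. Then $f-f_*\in\sum R[\underline x]^2+I$ if and only if*
$$f-f_*\in\textstyle\sum R[\underline x]^2+I+\mathfrak m_p^N$$
*at each minimum point $p$. In that case there is a presentation of degree $\le\ell$.*

**Proof** We may assume $f_*=0$. Necessity is clear. The preordering generated by the $\pm\partial f/\partial x_i$ is $M=\sum R[\underline x]^2+I$, and $X$ is the set of minimum points. By Theorem 2.1, the local conditions give $f\in M+(f^2)$. For this $M$ and $f\ge0$, that implies $f\in M$ [10, Remark 2.3]. The hypotheses are first order, so Lemma 1.3 bounds the degree. ■

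## 4 Degree Bounds for Denominators

In this section $M$ is the preordering and $f\ge0$ on $K$. A *denominator* is an element $q\in A$ with $q^2f\in M$.

Let $p\in X$. Suppose $A_p$ is regular, and that the $g_i$ vanishing at $p$ are the first $k$ members of a system of local parameters $t_1,\dots,t_d$. Then $f=\lambda_1t_1+\dots+\lambda_kt_k+f_2+\cdots$, with $\lambda_i\ge0$ and $f_2$ a quadratic form. Define the *corank*
$$\kappa(p)=\#\{i\mid\lambda_i=0\}+\text{nullity of }f_2(0,\dots,0,t_{k+1},\dots,t_d).$$
At all other zeros put $\kappa(p)=\infty$. Corank $0$ implies BHC. Call $p$ *degenerate* if $\kappa(p)>\dim_pX$, where $\dim_p$ is the local dimension. The non-degenerate zeros are those of Morse–Bott type, and they need not be isolated.

**Theorem 4.1** *Given $n,s,\delta$, there is $\ell$ with the following property. For every $R$ and all data of degree $\le\delta$ with $f\ge0$ on $K$, there is a presentation $q^2f\in M$ of degree $\le\ell$ in the preordering $M$, such that:*

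(a) *$q(p)\neq0$ at each $p\in K\setminus X$, and at each $p\in X$ with $\kappa(p)\le\max\{2,\dim_pX\}$.*

(b) *If only finitely many zeros are degenerate, then every denominator vanishes at all zeros of $q$ in $K$.*

We first prove two lemmas without constraints. In both, $B$ is a finitely generated $R$-algebra and $f\in B$ is non-negative at all $R$-points. We write $Y$ for the set of $R$-points where $f$ vanishes, and $J$ for the vanishing ideal of $Y$. At $p\in Y$ the corank $\kappa$ is the nullity of the hessian if $B_p$ is regular, and $\infty$ otherwise. The first lemma is close to Benoist's [3, Lemma 2.2, Proposition 3.3], which treat corank two in the completion and the non-degenerate case in the local ring.

**Lemma 4.2** *If $p\in Y$ has corank $\kappa\le\max\{2,\dim_pY\}$, then $f=\sum a_j^2$ in $B_p$. If $\kappa\le\dim_pY$, the $a_j$ can be chosen to generate $JB_p$.*

**Proof** Let $d=\dim B_p$ and $e=d-\kappa$. Choose local parameters $t_1,\dots,t_d$, with dual derivations $\partial_i$, so that $H=(\partial_i\partial_jf)_{i,j\le e}$ is invertible at $p$. Put $w_i=\partial_if$ for $i\le e$, and $\mathfrak w=(w_1,\dots,w_e)$. Then $w_1,\dots,w_e,t_{e+1},\dots,t_d$ are local parameters, so $B_p/\mathfrak w$ is regular of dimension $\kappa$.

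We may invert finitely many elements not vanishing at $p$. So we assume that $B$ is a smooth domain, the $\partial_i$ are defined on $B$, $H$ is invertible over $B$, $\mathfrak w$ is prime, and the elements chosen below lie in $B$. Each $x\in Y$ is a minimum of $f$. Hence $w(x)=0$, and the invertible matrix $H(x)$ is positive definite.

We claim that $f\equiv\sum b_j^2\pmod{\mathfrak w}$ for some $b_j$. If $\kappa\le\dim_pY$, then $J\supseteq\mathfrak w$ and $\dim B/J\ge\dim B/\mathfrak w$. So $J=\mathfrak w$, and we take the empty sum. If $\kappa\le2$, we use Scheiderer's theorem that positive semidefinite elements of a regular local ring of dimension at most two, containing $\frac12$, are sums of squares [13, Theorem 4.8]; see also [3, Theorem 0.5].

Replacing $b_j$ by $b_j-w^TH^{-1}(\partial_ib_j)_{i\le e}$, we arrange that $\partial_ib_j\in\mathfrak w$ for $i\le e$. Write $h=f-\sum b_j^2=\sum h_lw_l$. For $i\le e$ we have $\partial_ih\in\mathfrak w$, and also $\partial_ih\equiv\sum_lh_lH_{li}\pmod{\mathfrak w}$. So all $h_l$ lie in $\mathfrak w$, and $h=w^TFw$ with $F$ symmetric.

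At $x\in Y$, all $b_j$ and all $\partial_ib_j$ with $i\le e$ vanish. Differentiating $h=w^TFw$ twice therefore gives $H(x)=2H(x)F(x)H(x)$. Thus $F(x)$ is positive definite.

Let $\mu$ be the least eigenvalue of $F$, as a function on the $R$-points of $B$. On the closed set where $\mu\le0$, the function $-\mu/f$ is continuous and semialgebraic. So it is less than $\nu=c(1+\|z\|^2)^m$ for some $c>0$ and $m$, where $z$ is a list of generators of $B$ [4, Proposition 2.6.2]. Then $G=F+\nu fI$ is positive definite at every $R$-point, and
$$(1+\nu\|w\|^2)f=\sum b_j^2+w^TGw.$$

By the Positivstellensatz, the leading principal minors of $G$ are units and sums of squares in $B_p$. Hence $G=L\Lambda L^T$ over $B_p$, where $L$ is invertible and $\Lambda$ is diagonal, with entries that are units and sums of squares. The factor $1+\nu\|w\|^2$ is also such a unit. So $f=\sum a_j^2$, and the $a_j$ include unit multiples of the entries of $L^Tw$. When $J=\mathfrak w$, they generate $JB_p$. ■

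At a degenerate zero, a formal presentation is not enough [3, Theorem 0.3]. The next lemma gives the condition that is needed instead.

**Lemma 4.3** *Suppose only finitely many points of $Y$ are degenerate, and let $p\in Y$. Then $f\in\sum B_p^2$ if and only if, for every $k$, there are $a_j\in J$ with*
$$f-\sum a_j^2\in\mathfrak m_p^kJ^2B_p.\tag{4.1}$$

**Proof** If $f=\sum a_j^2$ in $B_p$, then clearing denominators shows that $a_j\in JB_p$. Modulo $\mathfrak m_p^kJB_p$, each $a_j$ is congruent to an element of $J$. This gives (4.1).

For the converse, consider the ideals
$$D=\{a\in B\mid\sigma f-a^2\in\textstyle\sum B^2\text{ for some }\sigma\in\sum B^2\},\qquad\mathfrak c=(D:J).$$
By the Positivstellensatz, some power of $f$ lies in $D\subseteq\mathfrak c$. By Lemma 4.2, $JB_x\subseteq DB_x$ at each non-degenerate $x\in Y$. So $\mathfrak c$ has only finitely many real zeros.

Suppose $b$ vanishes at these zeros. The real Nullstellensatz gives $b^{2m}+\tau\in\mathfrak c$ with $\tau\in\sum B^2$. For $a\in J$, the difference $((b^{2m}+\tau)a)^2-(b^{2m}a)^2$ is a sum of squares, so $b^{2m}a\in D$. Thus $b^{2m}\in\mathfrak c$. It follows that $\mathfrak m_p^eJB_p\subseteq DB_p$ for some $e$.

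Apply (4.1) with $k=2e$. It gives $u^2f=\sum(ua_j)^2+h$, with $u(p)\ne0$ and $h\in D^2$. By polarization, $h$ is a sum of terms $\pm a^2$ with $a\in D$. So $\sigma f+h\in\sum B^2$ for some $\sigma\in\sum B^2$. Then $(u^2+\sigma)f\in\sum B^2$, and $u^2+\sigma$ is a sum of squares and a unit of $B_p$. ■

**Proof of Theorem 4.1** Put $B=A[y_1,\dots,y_s]/(y_i^2-g_i)$. Its $R$-points map onto $K$ with finite fibres. Let $\tilde p$ lie over $p\in K$.

We claim that some denominator is non-zero at $p$ if and only if $f\in\sum B_{\tilde p}^2$. One direction is clear. For the other, $B$ is free over $A$ on the square-free monomials $y_S$. Let $\pi\colon B\to A$ take the coefficient of $1$. This map is $A$-linear, and
$$\pi\Big(\big(\textstyle\sum_Sa_Sy_S\big)^2\Big)=\sum_Sa_S^2\prod_{i\in S}g_i\in M.$$
If $b^2f\in\sum B^2$ and $b(\tilde p)\ne0$, then $q=\pi(b^2)$ satisfies $q\in M$, $q(p)>0$ and $qf\in M$. So $q^2f\in M$, which proves the claim.

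Suppose $p\in X$ has finite corank, and number the $g_i$ so that $g_i=t_i$ for $i\le k$. Then $B_{\tilde p}$ has dimension $d$, and its maximal ideal is generated by $y_1,\dots,y_k,t_{k+1},\dots,t_d$. So it is regular. In these parameters the quadratic part of $f$ is $\sum\lambda_iy_i^2+f_2(0,\dots,0,t_{k+1},\dots,t_d)$, which has nullity $\kappa(p)$. Also $\dim_{\tilde p}Y\ge\dim_pX$, since a map $x\mapsto(x,\pm\sqrt{g_1(x)},\dots,\pm\sqrt{g_s(x)})$ embeds $X$ in $Y$ and sends $p$ to $\tilde p$.

By Lemma 4.2, each zero listed in (a) therefore has a denominator not vanishing there. For $p\in K\setminus X$, the Positivstellensatz gives one.

The hypotheses on $f$ and $p$ are first order. Indeed, local dimension is definable, $A_p$ is regular exactly when $\dim\mathfrak m_p/\mathfrak m_p^2=\dim_pV$, and the corank is then read off in $A/\mathfrak m_p^3$. So Lemma 1.3 bounds the degrees of these presentations uniformly.

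For (b), we check that (4.1) at $\tilde p$ is first order for each fixed $k$. The ideal $J$ has generators of bounded degree [11]. Reducing modulo $\mathfrak m_{\tilde p}^kJ$, we may take the $a_j$ of bounded degree, and hence bounded in number. Then (4.1) says that a certain homogeneous linear equation over a polynomial ring has a solution with one specified component non-zero at $\tilde p$. The module of solutions is generated in bounded degree [7], so this is first order.

By Lemmas 4.3 and 1.3, under the hypothesis of (b), if some denominator is non-zero at $p\in X$, then so is one with a presentation of uniformly bounded degree.

We now have a denominator $q_p$ with $q_p(p)\neq0$, and a presentation of bounded degree, for each point $p$ concerned. Choose finitely many of these, $q_1,\dots,q_m$, with the same linear span as all of them. Then $q=\sum q_j^2$ vanishes at none of the points, and $q^2f=q\sum q_j^2f$ is the required presentation. ■

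*Remark 4.4.* The hypothesis in (a) fails rarely. Take $K=R^n$ and $n,\delta\ge3$. At a minimum $p$ of corank $\ge3$, the gradient vanishes, the hessian kills a $3$-dimensional subspace $E$, and the cubic term vanishes on $E$. These are $n+3(n-3)+6+10$ independent linear conditions on $f$, while $(p,E)$ has $n+3(n-3)$ parameters. So, outside a set of codimension at least $16$, every $f$ of degree $\le\delta$ which attains a minimum $f_*$ has a denominator for $f-f_*$ of bounded degree and without real zeros. For BHC the same count gives only $2$.

## 5 Examples Which Limit Further Improvement

**Example 5.1** For infinite $X$, condition (v) of Theorem 2.1 can fail even when no zero is degenerate. Take $V=R^3$, $s=0$ and $f=z^2a$, where $a=2-3x^2y^2+x^4y^2+x^2y^4$. The polynomial $a$ is strictly positive but is not a sum of squares [10, Example 5.2]. Here $X$ is the plane $z=0$, and each zero has corank $2$. If $f=\sum b_j^2+hf^2$, then $z$ divides each $b_j$. Dividing by $z^2$ and setting $z=0$ would make $a$ a sum of squares.

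**Example 5.2** The number $2$ in Theorem 4.1(a) cannot be raised. The polynomial
$$x^4y^2+x^2y^4+z^6-3x^2y^2z^2+x^8+y^8+z^8$$
is non-negative and has a single zero, of corank $3$. Its lowest form is Motzkin's, so it is not a sum of squares in $R[[x,y,z]]$.

**Example 5.3** In general the étale cover cannot be replaced by a denominator, either for existence or for the degree bound. Let $V\subseteq\mathbb R^5$, with coordinates $t,y_1,\dots,y_4$, be the zero set of $h=y_1^2+y_2^2+2y_3y_4$. Then $\mathcal I(V)=(h)$. Take $g_1=1-t^2$ and, for $\epsilon\ge0$,
$$f_\epsilon=t(y_1^2-y_2^2)+2y_1y_2+(1+t^2+\epsilon)y_3^2+y_4^2.$$
As a quadratic form in $\underline y$, $f_\epsilon+\alpha h$ has the diagonal blocks
$$\begin{pmatrix}\alpha+t&1\\1&\alpha-t\end{pmatrix},\qquad\begin{pmatrix}1+t^2+\epsilon&\alpha\\\alpha&1\end{pmatrix}.$$
It is positive semidefinite exactly when $\sqrt{1+t^2}\le\alpha\le\sqrt{1+t^2+\epsilon}$. Let $S$ be the segment $\underline y=0$, $|t|\le1$.

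Suppose $q^2f_\epsilon\in M+(f_\epsilon^2)$, where $q$ is not identically zero on $S$. Then there are polynomials $a,c$ such that $q^2f_\epsilon+ah-cf_\epsilon^2\ge0$ for all $\underline y$ and $|t|\le1$. Put $a_0=a(t,0)$ and $b_0=q(t,0)^2\neq0$. The terms of degree two in $\underline y$ give
$$(1+t^2)b_0^2\le a_0^2\le(1+t^2+\epsilon)b_0^2\quad\text{on }[-1,1].\tag{5.1}$$

(i) For $\epsilon=0$, (5.1) is impossible, since $1+t^2$ is not a square in $\mathbb R(t)$. Yet $f_0$ satisfies conditions (i)–(iv) of Theorem 2.1. Indeed, with $\alpha=\sqrt{1+t^2}$ we have $\alpha+t>0$, and on $V$
$$f_0=(\alpha+t)\big(y_1+(\alpha-t)y_2\big)^2+(\alpha y_3+y_4)^2.$$

(ii) For $\epsilon>0$, choose a polynomial $\alpha(t)$ lying strictly between the two square roots on $[-1,1]$. Then $f_\epsilon+\alpha h$ is positive definite there. So $X=S$, and completing squares gives a denominator with no zero in $K$.

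The degrees of such presentations are unbounded as $\epsilon\to0$. Otherwise the pairs $(a_0,b_0)$ would have bounded degree. Normalizing them and passing to a limit in (5.1) would give a non-zero pair with $a_0^2=(1+t^2)b_0^2$. Thus Theorem 4.1(b) already fails when the degenerate zeros form a segment, while the bound in Theorem 2.1(iv) still holds.
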